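# Minimax Prediction on the Original Scale in the Nonparametric Box-Cox Model

Claude

*Autonomous unpublished manuscript*

The nonparametric Box-Cox model assumes that an unknown increasing transformation of the response follows a linear model with standard normal errors. Its high-dimensional theory concerns the coefficients, although the model is used to predict the untransformed response. We determine how well the conditional mean of that response can be estimated in squared error. First, with the coefficients known and a Lorentz $q$-th moment of the response bounded, we find the minimax risk up to absolute constants, for every covariate distribution and every signal strength. It is governed by the probability that two responses with the same covariates are both extreme. Next, let the coefficients be unknown and $s$-sparse, with $d=s\log(ep/s)\le n/\log^3 n$. For nondegenerate sub-Gaussian designs, bounded signal and $q>2$, the minimax rate in probability is the worst case of that risk plus $d/n$. It is attained by convex probit fits, without smoothing. For Gaussian designs with latent coefficient of determination $R^2$, the price of the transformation is infinite if $q<1+R^2$, and it is of order $1/n$ exactly when $q\ge 2(1+R^2)/(1-R^2)$. Finally, over all designs and signal strengths, with $p\ge\max(n,2s)$, $d\le n$ and a bounded moment of order $q\ge2$, the minimax rate is $(d/n)^{1-2/q}$.

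Keywords: Box-Cox model, Heavy tails, High-dimensional regression, Minimax rate, Retransformation, Tail dependence.

## 1 Introduction

Let $Y$ be a response and $\boldsymbol x\in\mathbb R^p$ a random vector of covariates. Zhou and Zou (2024) proposed to analyze high-dimensional data with the nonparametric Box-Cox model

$$g(Y)=\boldsymbol x^\top\boldsymbol\beta+\varepsilon,\qquad \varepsilon\sim N(0,1)\ \text{independent of }\boldsymbol x. \tag{1}$$

Here $\boldsymbol\beta$ is sparse, and an unknown increasing function $g$ replaces the power family of Box and Cox (1964). We take $g$ to be an increasing bijection from an open interval onto $\mathbb R$, and we call $T=\boldsymbol x^\top\boldsymbol\beta$ the index. Zhou and Zou estimated $\boldsymbol\beta$ by composite probit regression and proved a strong oracle property. Their reason for fixing the error distribution was prediction. Under squared error, the best predictor of $Y$ is

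$$m(\boldsymbol x)=\mathbb E[Y\mid\boldsymbol x]=\int g^{-1}(\boldsymbol x^\top\boldsymbol\beta+v)\,\varphi(v)\,dv, \tag{2}$$

where $\varphi$ is the standard normal density. Their data analysis compares methods by prediction error, but their theory does not cover this target.

Recovering (2) from a transformed regression is known as the retransformation problem (Duan, 1983; Manning and Mullahy, 2001). For the power family in fixed dimension, Bickel and Doksum (1981) showed that estimating the transformation can greatly inflate the variance of the coefficients. Carroll and Ruppert (1981) found that the cost for the conditional median is small, and Taylor (1986) studied the conditional mean. Zhou, Lin and Johnson (2008) and Liu et al. (2017) estimated the mean with a nonparametric transformation in fixed dimension, and Hoff and Basu (2026) gave rank-based prediction intervals. In high dimensions, Tan (2016) treated the slope vector, Klaassen et al. (2017) a parametric transformation, and Cai and Zhang (2018) Gaussian copula regression. To our knowledge, the minimax risk for (2) has not been determined, even with one covariate.

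The difficulty lies in the tails. Transformations are used when the response is skewed, and then much of $m$ comes from values of $Y$ that are seldom observed. Root-$n$ estimation of $g$ on compact sets does not control that part.

The second step of Zhou and Zou also needs to be replaced. It regresses the fitted index on $Y$, but $\varepsilon$ is correlated with $Y$. If $T\sim N(0,\tau^2)$ and $R^2=\tau^2/(1+\tau^2)$, the target of that regression is $R^2g$. For $g=\log$, the population version of their predictor is then $\exp\{T/R^2+1/(2R^4)\}$, whereas $m=\exp(T+1/2)$. Running the regression in the other direction, as in their display (6), leads to $\exp(T+1)$.

We show that an optimal predictor can be built from the probit intercepts, which their procedure discards. To describe its risk, let $Y'$ be a second response with the same $\boldsymbol x$ and an independent error. Let $F$ be the distribution function of $Y$. For $0<u\le 1/2$ define

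$$\psi_+(u)^2=\mathbb P\{F(Y)>1-u,\ F(Y')>1-u\},\qquad \psi_-(u)^2=\mathbb P\{F(Y)\le u,\ F(Y')\le u\},$$

and put $\psi=\max(\psi_+,\psi_-)$. This function depends on the law of $T$ but not on $g$, and $u\le\psi(u)\le\sqrt u$. Such joint tail probabilities are standard in extreme value theory (Ledford and Tawn, 1996). Our central quantity is

$$r_n=\sup_{0<u\le1/2}\ \frac{\psi(u)^2}{u^{2/q}\max(1,nu)}. \tag{3}$$

A response with $q$ moments can jump by $u^{-1/q}$ at its upper $u$-quantile. The jump adds a function of norm $u^{-1/q}\psi_+(u)$ to $m$, and about $nu$ observations lie beyond it.

When $\boldsymbol\beta$ is known and a Lorentz $q$-th moment of $Y$ is bounded, we prove that $r_n$ is the minimax risk up to absolute constants. No condition is placed on the covariates or on the size of $\boldsymbol\beta$. When $\boldsymbol\beta$ is unknown and $s$-sparse, the usual term $s\log(ep/s)/n$ is added. This second result needs a nondegenerate sub-Gaussian design, a bounded signal, $s\log(ep/s)\le n/\log^3n$, and a tail condition that always holds for $q>2$. Under these conditions the usual term alone is the rate for known $g$. Thus the cost of not knowing $g$ can be a power of $n$, but the dimension does not multiply it.

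Section 2 describes the predictor. Section 3 gives the minimax theory, including the Gaussian phase diagram and the case of arbitrary designs. Section 4 is a discussion, and the appendix contains the proofs.

## 2 The Two-Step Predictor

When $\boldsymbol\beta$ is unknown, we split $3n$ independent observations into three samples of size $n$. The first two are used in section 2.1 and the third in section 2.2. When $\boldsymbol\beta$ is known, only section 2.2 is needed. Write $\Phi$ for the standard normal distribution function.

### 2.1 Estimation of the index

Let $y_0$ be a median of the responses in the first sample. In the second sample, set $\check y_i=1$ if $Y_i>y_0$ and $\check y_i=-1$ otherwise. These labels follow a probit model with slope $\boldsymbol\beta$. Let

$$(\hat{\boldsymbol\beta},\hat b_0)\in\arg\min_{\boldsymbol\beta,b}\ -\frac1n\sum_{i=1}^n\log\Phi\{\check y_i(\boldsymbol x_i^\top\boldsymbol\beta-b)\}+\lambda(\|\boldsymbol\beta\|_{\ell_1}+|b|), \tag{4}$$

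and put $\hat T=\boldsymbol x^\top\hat{\boldsymbol\beta}$. Apart from the penalty on $b$, this is the initial estimator of Zhou and Zou with one threshold. Theorem 1 below accepts any pilot estimator that is independent of the third sample, including their folded concave estimator.

### 2.2 Estimation of $m(\cdot)$

Hold $\hat T$ fixed. For each threshold $y$, fit only the probit intercept:

$$\hat b(y)=\arg\max_{b\in[-\infty,\infty]}\ \sum_{i:Y_i>y}\log\Phi(\hat T_i-b)+\sum_{i:Y_i\le y}\log\Phi(b-\hat T_i). \tag{5}$$

Let $n_y=\#\{i:Y_i>y\}$. We estimate $\mathbb P(Y>y\mid\boldsymbol x)$ by $0$ if $n_y\le2$, by $1$ if $n_y\ge n-2$, and by $\Phi\{\hat T-\hat b(y)\}$ otherwise.

The objective in (5) is strictly concave, and its derivative in $b$ increases when $y$ passes an observation. Hence $\hat b(y)$ is nondecreasing, and we have estimated a proper conditional distribution. Its mean is

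$$\hat m(\boldsymbol x)=Y_{(3)}+\sum_{k=3}^{n-3}\big(Y_{(k+1)}-Y_{(k)}\big)\,\Phi\{\boldsymbol x^\top\hat{\boldsymbol\beta}-\hat b(Y_{(k)})\}, \tag{6}$$

where $Y_{(1)}\le\dots\le Y_{(n)}$ are the ordered responses. This step has no tuning parameter and does not use $q$.

Fitting a binary regression at each threshold is the idea of distribution regression (Foresi and Peracchi, 1995; Chernozhukov et al., 2013). Means of such fitted distributions were used by Liu et al. (2017). Our contribution is the theory below.

## 3 Minimax Prediction Risk

Write $\|f\|^2=\mathbb E f(\boldsymbol x)^2$, with the expectation taken over a new covariate vector. When $Y$ has finite variance, $\|\hat m-m\|^2$ is the excess mean squared prediction error. Let

$$u_y=\min\{F(y),1-F(y)\},\qquad N_q(Y)=\int u_y^{1/q}\,dy,\qquad 1\le q\le\infty .$$

Integrals in $y$ run over the interval on which $u_y>0$. The quantity $N_q(Y)$ is equivalent to the Lorentz $L^{q,1}$ norm of $Y$ about its median. It dominates the $L^q$ norm about the median, and it is finite if $Y$ has a moment of any order above $q$. Also, $N_\infty(Y)$ is the length of the range of $Y$.

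### 3.1 A relative error inequality for probit curves

Put $Z=g(Y)$ and $S_z(t)=\Phi(t-z)$, so that $S_z(T)=\mathbb P(Z>z\mid\boldsymbol x)$. If $\mathbb P(Z>z)=u$, then $\mathbb E S_z(T)=u$ and $\|S_z(T)\|=\psi_+(u)$.

Likelihood methods control Hellinger distance, while prediction needs $L^2$ distance. The following lemma converts one into the other with the right factor for rare events.

**Lemma 1.** *Let $T$ have any distribution, and write $S_z=S_z(T)$. For $z<z'$,*

$$\|S_z-S_{z'}\|^2\le 4\,\frac{\|S_z\|^2}{\mathbb E S_z}\,\big\|\sqrt{S_z}-\sqrt{S_{z'}}\big\|^2,\qquad \frac{\|S_z\|}{\mathbb E S_z}\le\frac{\|S_{z'}\|}{\mathbb E S_{z'}}. \tag{7}$$

*Consequently, for $z\in\mathbb R$ and $b\in[-\infty,\infty]$,*

$$\|S_b-S_z\|\le2\|S_z\|(\eta+\eta^2),\qquad \eta=\big\|\sqrt{S_b}-\sqrt{S_z}\big\|\big/\sqrt{\mathbb E S_z}. \tag{8}$$

### 3.2 The price of the transformation

The first theorem holds for each transformation separately.

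**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Let $n\ge10$, and let $g$, $\boldsymbol\beta$ and the law of $\boldsymbol x$ be arbitrary. Let the pilot be fixed, with*

$$\mathbb E\exp\{(\hat T-T)^2/\delta^2\}\le2\quad\text{and}\quad\delta\log(en)\le c_0,$$

*where $\delta=0$ means $\hat T=T$. Then, whenever the integral is finite,*

$$\big(\mathbb E\|\hat m-m\|^2\big)^{1/2}\le C\int\psi(u_y)\,\min\Big\{1,\ \frac1{\sqrt{nu_y}}+\delta\log\frac e{u_y}\Big\}\,dy. \tag{9}$$

The proof bounds the integrated absolute error of the conditional distribution function. So (9) also holds with $|\hat m(\boldsymbol x)-m(\boldsymbol x)|$ replaced by the Wasserstein-1 distance between the estimated and true laws of $Y$ given $\boldsymbol x$.

**Theorem 2.** *Let $n\ge10$ and $1\le q\le\infty$. Fix any law of $\boldsymbol x$ and any $\boldsymbol\beta$, and suppose both are known. With absolute constants $c,C>0$,*

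$$c\,r_n\ \le\ \inf_{\check m}\ \sup_{g:\,N_q(Y)\le1}\mathbb E\|\check m-m\|^2\ \le\ C\,r_n, \tag{10}$$

*where the infimum is over all estimators based on $n$ observations. The upper bound is attained by (6) with $\hat{\boldsymbol\beta}=\boldsymbol\beta$.*

*Moreover, every estimator has $\|\check m-m\|^2\ge c\,r_n$ with probability at least $1/8$ under some $g$ with $N_q(Y)\le1$ and $\|Y\|_{L^q}\le1$. If $r_n=\infty$, this holds with any finite number in place of $r_n$.*

If $\boldsymbol\beta=\boldsymbol0$, then $\psi(u)=u$ and $r_n\asymp n^{-\min(1,\,2-2/q)}$. This is the known rate for a heavy-tailed mean (Devroye et al., 2016). At the other extreme, if $\psi(u)^2\asymp u$ and $q\ge2$, then $r_n\asymp n^{-(1-2/q)}$, and no finite moment gives the parametric rate. The same estimator is optimal in both cases and in all the cases between them.

### 3.3 High-dimensional prediction

Fix $\tau>0$ and $1\le s\le p$, and put $d=s\log(ep/s)$. Define

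$$\mathcal B=\{\boldsymbol\beta:\|\boldsymbol\beta\|_{\ell_0}\le s,\ \operatorname{Var}(\boldsymbol x^\top\boldsymbol\beta)\le\tau^2\},\qquad \Theta=\{(\boldsymbol\beta,g):\boldsymbol\beta\in\mathcal B,\ N_q(Y)\le1\}.$$

Let $r_n^*$ be the supremum of (3) over $\mathcal B$. We use three conditions.

- **(A1)** $\mathbb E\boldsymbol x=\boldsymbol0$, and every unit vector $\boldsymbol v$ satisfies $\mathbb E(\boldsymbol v^\top\boldsymbol x)^2\ge\kappa^{-2}$ and $\mathbb E\exp\{(\boldsymbol v^\top\boldsymbol x)^2/\kappa^2\}\le2$.
- **(A2)** $d\le n/\log^3n$.
- **(A3)** $\psi(u)\log(e/u)\le A\,u^{1/q}$ for all $\boldsymbol\beta\in\mathcal B$ and $0<u\le1/2$.

Since $\psi(u)\le\sqrt u$, condition (A3) holds for every $q>2$, with $A$ depending only on $q$. In (4) we take $\lambda=C_1\sqrt{\log(ep/s)/n}$, where $C_1$ is a large constant depending on $\kappa$ and $\tau$.

The next lemma uses standard arguments (Negahban et al., 2012; Bellec et al., 2018). We prove it for completeness.

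**Lemma 2.** *Assume (A1) and (A2), and let $\alpha\in(0,1)$. There are $C$ and $n_0$, depending only on $(\kappa,\tau,\alpha)$, such that for $n\ge n_0$, all $\boldsymbol\beta\in\mathcal B$ and all $g$, we have $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_{\ell_2}^2\le Cd/n$ with probability at least $1-\alpha$.*

**Theorem 3.** *Fix a law of $\boldsymbol x$, assume (A1)–(A3), and let $\alpha\in(0,1)$. There are $c,C,n_0>0$, depending only on $(\kappa,\tau,A,\alpha)$, such that the following hold for $n\ge n_0$.*

*(a) At every point of $\Theta$, the predictor (4)–(6) satisfies*

$$\|\hat m-m\|^2\le C\Big\{\frac{s\log(ep/s)}n+r_n^*\Big\}$$

*with probability at least $1-\alpha$.*

*(b) Every estimator based on the $3n$ observations has $\|\check m-m\|^2\ge c\,(d/n+r_n^*)$ with probability at least $1/8$ at some point of $\Theta$.*

*(c) If $g$ is revealed to the statistician, then (b) holds with $d/n$ in place of $d/n+r_n^*$, and some estimator satisfies (a) with the same replacement.*

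When (a) and (b) hold, we call their common bound the minimax rate. For Gaussian designs it is explicit.

**Corollary 1.** *Let $\boldsymbol x$ be centered Gaussian with nonsingular covariance. Put $R^2=\tau^2/(1+\tau^2)$ and $\nu=2/(1+R^2)-2/q$. With constants depending on $\tau$ and $q$,*

$$r_n^*\asymp\begin{cases}n^{-1}, & q\ge 2+4\tau^2,\\[2pt] n^{-\nu}(\log n)^{-R^2/(1+R^2)}, & 1+R^2\le q<2+4\tau^2,\\[2pt] \infty, & 1\le q<1+R^2.\end{cases} \tag{11}$$

*If $q>1+R^2$, then (A3) holds, so under (A1) and (A2) the minimax rate is $d/n+r_n^*$. If also $q\ne2+4\tau^2$, this rate is unchanged when the constraint $N_q(Y)\le1$ is replaced by $\|Y\|_{L^q}\le1$.*

The lower boundary $q=1+R^2$ is the hypercontractivity threshold of Nelson (1973), at which Gaussian conditional expectation becomes bounded from $L^q$ to $L^2$. It is below 2, so polynomial rates are possible for responses with infinite variance.

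The upper boundary $2+4\tau^2=2(1+R^2)/(1-R^2)$ can be large. The first simulation design of Zhou and Zou has $\tau^2=5.3125$, which puts it at $q=23.25$.

Strictly between the two boundaries, an oracle that knows $g$ gains a power of $n$ when $d$ is bounded. It gains only a constant factor once $d\ge n^{1-\nu}$.

The proof of Theorem 2 uses inverse transformations that are close to step functions. The slow rates do not depend on such examples. Split the integral in (9), with $\delta=0$, into the dyadic pieces

$$B_k=\int_{\{2^{-k-1}<u_y\le2^{-k}\}}\psi(u_y)\min\{1,(nu_y)^{-1/2}\}\,dy,\qquad k\ge1 .$$

For a Gaussian index, each piece is unavoidable near the given $g$.

**Proposition 1.** *Let $T\sim N(0,\tau^2)$, let $\boldsymbol\beta$ be known, and let $n\ge10$. Fix any $g$ with $\sum_kB_k<\infty$, and any $k\ge1$. There is a smooth function $\gamma$ with $1/2\le\gamma'\le3/2$ such that every estimator has $\|\check m-m\|\ge cB_k$ with probability at least $1/8$ under $g$ or under $\gamma\circ g$. The tail probabilities of $Y$ under the two transformations agree up to a factor $C$. The constants depend only on $\tau$.*

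For example, if $Y$ is Pareto with index $q>1+R^2$, then $\max_kB_k^2$ has the order given in (11).

### 3.4 Arbitrary designs

The additive rate in Theorem 3 arises because the bulk of the data reveals the index in the tails. Some condition on the design is needed for this.

**Theorem 4.** *Let $2\le q\le\infty$, $p\ge\max(n,2s)$ and $d\le n$. Take the supremum over all laws of $\boldsymbol x$, all $s$-sparse $\boldsymbol\beta$ of any size, and all $g$ with $\|Y\|_{L^q}\le1$. For $n$ observations, and with absolute constants,*

$$\inf_{\check m}\ \sup\ \mathbb E\|\check m-m\|^2\ \asymp\ \Big\{\frac{s\log(ep/s)}n\Big\}^{1-2/q}.$$

*The lower bound holds even if $g$ and the law of $\boldsymbol x$ are known.*

In this range of $(n,p,s)$, a bounded response can therefore be predicted at the rate of sparse linear regression, whatever the design, the signal strength and the transformation.

## 4 Discussion

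For a known index, the cost of an unknown transformation in mean prediction is set by the tail of the response and by the tail dependence between replicates. Under the conditions of Theorem 3, this cost adds to the cost of variable selection. The optimal predictor uses a central threshold to learn the index, and one probit intercept at each other threshold.

Several restrictions remain. Theorem 3 assumes a bounded signal and uses sample splitting, and its penalty depends on $s$, $\kappa$ and $\tau$. The estimator in Theorem 4 searches over subsets and is not claimed to be computationally efficient. At a fixed $g$ with a Gaussian index, our upper and lower bounds are $\sum_kB_k$ and $\max_kB_k$, which need not have the same order. All results assume that model (1), with normal errors, is correct.

## Appendix: Technical Proofs

The constants $c,C$ may change from line to line. They are absolute in the proofs of Theorems 1, 2 and 4. Write $\bar\Phi=1-\Phi$. We use the standard bounds

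$$a\le\frac{\varphi(a)}{\bar\Phi(a)}\le1+a_+\quad(a\in\mathbb R),\qquad \frac{\varphi(a)}{\bar\Phi(a)}\ge\frac{\max(a,1)}2,\quad\bar\Phi(a)\le e^{-a^2/2}\quad(a\ge0). \tag{12}$$

Replacing $(Y,T)$ by $(-Y,-T)$ exchanges the two tails, so we usually treat only the upper tail.

### Proof of Lemma 1.

*Proof.* Write $S=S_z$ and $S'=S_{z'}$. Since $\Phi$ is log-concave, the ratio $\rho=S'/S\in(0,1)$ is a nondecreasing function of $T$, and so is $S$. Let $\mathbb Q$ denote expectation under the law with density $S/\mathbb ES$.

The functions $S$ and $(1-\sqrt\rho)^2$ are oppositely monotone. Chebyshev's association inequality gives

$$\|S-S'\|^2\le4\,\mathbb E\{S^2(1-\sqrt\rho)^2\}=4\,\mathbb ES\cdot\mathbb Q\{S(1-\sqrt\rho)^2\}\le4\,\mathbb ES\cdot\mathbb QS\cdot\mathbb Q(1-\sqrt\rho)^2 .$$

This is the first inequality in (7). The same association inequality gives

$$\|S\|\,\|S'\|\ge\mathbb E(SS')=\mathbb ES\cdot\mathbb Q(S\rho)\ge\mathbb ES\cdot\mathbb QS\cdot\mathbb Q\rho=\|S\|^2\,\mathbb ES'/\mathbb ES,$$

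which is the second.

For $b>z$, (8) follows at once. For $b<z$, put $h=\|\sqrt{S_b}-\sqrt{S_z}\|$. By (7) and the triangle inequality,

$$\|S_b-S_z\|\le2\frac{\|S_b\|}{\mathbb ES_b}\sqrt{\mathbb ES_b}\;h\le2\frac{\|S_z\|}{\mathbb ES_z}\big(\sqrt{\mathbb ES_z}+h\big)h .$$

Infinite values of $b$ follow by taking limits. □

### Proof of Theorem 1.

We first bound the effect of an error in the index.

**Lemma 3.** *Let $W$ be a random variable, possibly dependent on $T$, with $\mathbb E\exp(W^2/\delta^2)\le2$. Put $S=S_z(T)$, $\tilde S=S_z(T+W)$, $u=\mathbb ES$ and $\theta=\delta\log(e/u)$. There are absolute constants $c_0\le1$ and $C$, with $Cc_0\le1/2$, such that $\theta\le c_0$ implies*

$$\|\tilde S-S\|\le C\theta\|S\|,\qquad|\mathbb E\tilde S-u|\le C\theta u,\qquad \chi^2:=\mathbb E\frac{(\tilde S-S)^2}{\tilde S(1-\tilde S)}\le C\theta^2u .$$

*Proof.* Let $\Lambda=|W|\{1+\sqrt{2\log(1/S)}\}+5W^2$. By (12), $|\log(\tilde S/S)|\le\Lambda$. Hence

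$$|\tilde S-S|\le S\Lambda e^\Lambda,\qquad(\tilde S-S)^2/\tilde S\le S\Lambda^2e^{3\Lambda}. \tag{13}$$

Suppose $\tilde S>1/2$, so that $a=T+W-z>0$. Then $|\tilde S-S|\le|W|\varphi(a)e^{a|W|}$. Using (12), $2a|W|\le a^2/4+4W^2$ and $1<2\tilde S\le2Se^\Lambda$, we get

$$\frac{(\tilde S-S)^2}{1-\tilde S}\le W^2(1+a)\varphi(a)e^{2a|W|}\le CW^2e^{4W^2}\le CS\Lambda^2e^{2\Lambda}.$$

So in all cases the integrand of $\chi^2$ is at most $CS\Lambda^2e^{3\Lambda}$.

For $j=1,2$, let $\mathbb Q_j$ be expectation under the density $S^j/\mathbb ES^j$. By (13), it suffices to show that $\mathbb Q_j(\Lambda^2e^{3\Lambda})\le C\theta^2$.

Put $\ell=\log(e/u)$. The density is at most $u^{-2}$, so $\mathbb Q_j\exp(W^2/\delta^2)\le e^{2\ell}$. Also $\mathbb Q_j(1/S)\le1/u\le e^\ell$. By Jensen's inequality, $V_1=W^2/(2\ell\delta^2)$ and $V_2=\ell^{-1}\log(1/S)$ satisfy $\mathbb Q_je^{V_1}\le e$ and $\mathbb Q_je^{V_2}\le e$. Thus $\mathbb Q_je^{(V_1+V_2)/2}\le e$.

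Finally, $\delta\le1$ gives $\Lambda\le C\theta(1+V_1+V_2)$. The required bound follows when $c_0$ is small. □

*Proof of the theorem.* Fix $y$ and let $z=g(y)$. By symmetry assume that $u=\mathbb P(Z>z)\le1/2$. Put $S=S_z(T)$ and $\tilde S_b=S_b(\hat T)$, and let $\hat S$ be the estimate of $S$ from section 2.2. We show that

$$(\mathbb E\|\hat S-S\|^2)^{1/2}\le C\psi_+(u)\min(1,\epsilon_u),\qquad \epsilon_u=(nu)^{-1/2}+\delta\log(e/u). \tag{14}$$

Since $\hat m-m$ is the integral of $\hat S-S$ over $y$, Minkowski's inequality then gives (9).

*Case 1: $u\ge1/n$.* Here $\epsilon_u\le2$, and Lemma 3 applies with $W=\hat T-T$. The function $h(b)=\|\sqrt{\tilde S_b}-\sqrt{\tilde S_z}\|$ is continuous, and it increases strictly as $b$ moves away from $z$.

Let $f_*$ and $f_b$ be the Bernoulli likelihoods of one label with success probabilities $S$ and $\tilde S_b$. Suppose that a fixed $b$ lies between $z$ and $\hat b=\hat b(y)$. By concavity, the likelihood at $b$ is then at least that at $z$. By the inequalities of Markov and Hölder, this has probability at most

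$$\big\{\mathbb E(f_b/f_z)^{1/3}\big\}^n\le\big\{\mathbb E(f_b/f_*)^{1/2}\big\}^{2n/3}\big\{\mathbb E(f_*/f_z)\big\}^{n/3}\le\exp\Big\{-\frac n3\big\|\sqrt{\tilde S_b}-\sqrt S\big\|^2+\frac n3\chi^2\Big\}.$$

We also have $\|\sqrt{\tilde S_b}-\sqrt S\|^2\ge h(b)^2/2-\chi^2$. Applying these bounds at one point on each side of $z$ gives

$$\mathbb P\{h(\hat b)^2>4\chi^2+6v/n\}\le2e^{-v},\qquad v>0 .$$

By Lemma 3, $\mathbb E\tilde S_z\ge u/2$ and $\|\tilde S_z\|\le2\psi_+(u)$. Hence $\eta=h(\hat b)/(\mathbb E\tilde S_z)^{1/2}$ satisfies $(\mathbb E\eta^{12})^{1/12}\le C\epsilon_u$. Apply (8) to the index $\hat T$, and apply Lemma 3 to $\tilde S_z-S$. This gives

$$(\mathbb E\|\tilde S_{\hat b}-S\|^6)^{1/6}\le C\psi_+(u)\,\epsilon_u. \tag{15}$$

The estimate $\hat S$ differs from $\tilde S_{\hat b}$ only on two events. On $\{n_y\le2\}$ the error is $\psi_+(u)$, and this event has probability at most $4/(nu)$ by Chebyshev's inequality. On $\{n_y\ge n-2\}$ the error is at most 1, and this event has probability at most

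$$n^2u^{n-2}\le Cu/n\le C\psi_+(u)^2/(nu).$$

This proves (14) in Case 1.

*Case 2: $u<1/n$.* Let $\hat S^\circ$ be the estimate at the threshold with upper tail probability $1/n$. By (15),

$$\mathbb E\|\hat S^\circ\|^6\le C\psi_+(1/n)^6+n^{4-n}\le C\psi_+(1/n)^6,$$

because $n\ge10$ and $\psi_+(1/n)\ge1/n$. The estimates are monotone in the threshold, so $0\le\hat S\le\hat S^\circ I_{\{n_y\ge3\}}$. Also $\mathbb P(n_y\ge3)\le(nu)^3$. Hölder's inequality and the second part of (7) give

$$\mathbb E\|\hat S\|^2\le C\psi_+(1/n)^2(nu)^2\le C\psi_+(u)^2 .$$

Since $\|S\|=\psi_+(u)$, (14) follows. □

### Proof of Theorem 2.

Call an increasing homeomorphism $\gamma$ of $\mathbb R$ *undetectable* if the laws of $n$ independent copies of $(\boldsymbol x,Z)$ and of $(\boldsymbol x,\gamma^{-1}(Z))$ are within $3/4$ in total variation. Under $\gamma\circ g$ the response is $g^{-1}(\gamma^{-1}(Z))$. So Le Cam's two-point argument gives the following for any $g$ and any undetectable $\gamma$. Every estimator has error at least $\|m_g-m_{\gamma\circ g}\|/2$, with probability at least $1/8$, under $g$ or under $\gamma\circ g$.

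**Lemma 4.** *Let $I$ be an interval and $w=\mathbb P(Z\in I)$.*

*(a) If $w\le1/n$, every $\gamma$ that equals the identity outside $I$ is undetectable.*

*(b) If $I$ has length $\Delta\le1$, put $\theta=\{10\sqrt{\max(1,nw)}\}^{-1}$. There is a smooth undetectable $\gamma$ that equals the identity outside $I$, satisfies $\gamma(v)\ge v$ and $1/2\le\gamma'\le3/2$, and equals $v+\theta\Delta$ on the middle half of $I$.*

*Proof.* (a) The two samples coincide with probability at least $(1-1/n)^n\ge1/4$.

(b) Let $a$ be the left endpoint of $I$. Take a smooth $\phi$ supported in $(0,1)$, with $0\le\phi\le1$, $|\phi'|\le5$ and $\phi=1$ on $[1/4,3/4]$. For $0\le t\le\theta$ put

$$\gamma_t(v)=v+t\Delta\,\phi\{(v-a)/\Delta\}.$$

Given $\boldsymbol x$, the variable $\gamma_t^{-1}(Z)$ has density $\varphi(\gamma_t(v)-T)\gamma_t'(v)$. Its score in $t$ is $k'(Z)-\varepsilon k(Z)$, where $k=(\partial_t\gamma_t)\circ\gamma_t^{-1}$. The function $k$ vanishes outside $I$, and $|k|\le1$, $|k'|\le10$.

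By Gaussian integration by parts, the Fisher information is $\mathbb E\{k(Z)^2+k'(Z)^2\}\le101w$. Integrating along the path, the squared Hellinger distance between the two samples is at most $101\,nw\theta^2/4\le0.26$. Their total variation distance is therefore at most $\sqrt{0.26}<3/4$. □

*Proof of the theorem.* With $\delta=0$, the integrand in (9) is at most $\sqrt{r_n}\,u_y^{1/q}$. This proves the upper bound.

For the lower bound, suppose first that $r_n<\infty$. After a reflection if necessary, choose $u\le1/2$ with

$$\frac{\psi_+(u)^2}{u^{2/q}\max(1,nu)}\ge\frac{r_n}2. \tag{16}$$

Let $\mathbb P(Z>z)=u$, and write $S=S_z(T)$ and $\psi=\|S\|$. We claim that there are an undetectable $\gamma$ and points $z\le z_0<z_1=\gamma(z_0)$ with

$$\|S_{z_0}(T)-S_{z_1}(T)\|^2\ge c\,\psi^2/\max(1,nu). \tag{17}$$

*Step 1: the claim implies the theorem.* Put $H=u^{-1/q}/2$ and $g^{-1}(v)=H\Phi\{(v-z_0)/\sigma\}$. As $\sigma\to0$, the response converges boundedly to $HI_{\{Z>z_0\}}$ under $g$, and to $HI_{\{Z>z_1\}}$ under $\gamma\circ g$. In both cases $N_q(Y)$ and $\|Y\|_{L^q}$ have limits at most $Hu^{1/q}=1/2$. The regression functions converge in $L^2$ to $HS_{z_0}(T)$ and $HS_{z_1}(T)$. For small $\sigma$, the two-point argument with (16) and (17) gives the lower bound.

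We record one way to obtain such points. Let $I\subset[z,\infty)$ be an interval with $\mathbb P(Z\in I)\le1/n$. Take $z_0$ and $z_1$ in its interior, close to its two ends. Lemma 4(a) provides an undetectable $\gamma$ with $\gamma(z_0)=z_1$, and

$$\|S_{z_0}(T)-S_{z_1}(T)\|\ge\tfrac12\|\mathbb P(Z\in I\mid T)\|. \tag{18}$$

*Step 2: the case $nu\le K$, where $K=10^4$.* Divide $[z,\infty)$ into $K$ intervals, each of probability at most $1/n$. By the triangle inequality, one of them has $\|\mathbb P(Z\in I\mid T)\|\ge\psi/K$. Then (18) gives (17).

This step does not use (16). It also settles the case $r_n=\infty$, because the ratio in (3) is then unbounded on $u<1/n$. From now on, assume $nu>K$.

*Step 3: the relevant length scale.* Let $D$ be the smallest number with $D\ge1$ and $\bar\Phi(D)\le\psi^2/(2u)$. We prove that

$$\mathbb E\big[S^2\max(z-T,1)^2\,I_{\{z-T\le D\}}\big]\ge cD^2\psi^2. \tag{19}$$

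By the choice of $D$,

$$\mathbb E[S^2I_{\{z-T>D\}}]\le\bar\Phi(D)\,u\le\psi^2/2. \tag{20}$$

Put $\epsilon=1/20$. If $D\le1/\epsilon$, then (19) follows from (20). Suppose that $D>1/\epsilon$, so that $\bar\Phi(D)=\psi^2/(2u)$. By (20), it suffices to show that $\mathbb E[S^2I_{\{z-T<\epsilon D\}}]\le\psi^2/4$.

Assume this fails. Put $z'=z+1/(\epsilon D)$, $S'=S_{z'}(T)$ and $u'=\mathbb ES'$. By (12), $S'\ge e^{-3}S$ on $\{z-T<\epsilon D\}$. Hence

$$\psi_+(u')^2\ge e^{-6}\psi^2/4 .$$

Again by (12), $S'\le e^{-1/(2\epsilon)}S$ on $\{z-T>D/2\}$. On the complement, $S'\le S\le S^2/\bar\Phi(D/2)$. Therefore

$$u'\le e^{-10}u+2u\,\bar\Phi(D)/\bar\Phi(D/2)\le(e^{-10}+2e^{-3D^2/8})\,u\le u/K .$$

It follows that $\max(1,nu')\le nu/K$. By (16), the ratio in (3) at $u'$ is at least $Ke^{-6}r_n/8>r_n$. This contradiction proves (19).

*Step 4: choosing the interval.* Put $\Delta=1/D$ and $a_0=z$. Let $a_{j+1}$ be the smallest $a\ge a_j+\Delta$ with $\mathbb P(a_j\le Z<a)\ge1/n$, or $\infty$ if there is none. This divides $[z,\infty)$ into finitely many intervals $I_j=[a_j,a_{j+1})$, with probabilities $w_j$.

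Every interval has length at least $\Delta$, and it has either length exactly $\Delta$ or probability at most $1/n$. All but the last have $w_j\ge1/n$. Thus

$$\sum_j\max(1,nw_j)\le nu+1\le2nu. \tag{21}$$

Define

$$\omega_j(t)=\sup_J\ \Delta\inf_{v\in J}\varphi(v-t),$$

where $J$ runs over the subintervals of $I_j$ of length $\Delta$. If $0\le z-t\le D$, take $J=[z,z+\Delta)$. By (12),

$$\omega_0(t)\ge e^{-3/2}\Delta\,\varphi(z-t)\ge c\,\Delta\max(z-t,1)\,S_z(t).$$

If $t>z$, the interval containing $t$ has $\omega_j(t)\ge\Delta\varphi(1)\ge c\Delta S_z(t)$. So (19) gives $\sum_j\|\omega_j(T)\|^2\ge c\psi^2$. By (21), some $j$ satisfies

$$\frac{\|\omega_j(T)\|^2}{\max(1,nw_j)}\ge\frac{c\,\psi^2}{nu}.$$

If $w_j\le1/n$, use (18) and $\mathbb P(Z\in I_j\mid T)\ge\omega_j(T)$. Otherwise $I_j$ has length $\Delta$. Take $\gamma$ from Lemma 4(b), and let $z_0$ be the midpoint of $I_j$. Then $S_{z_0}(T)-S_{z_1}(T)\ge\theta\,\omega_j(T)$. In both cases (17) holds. □

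### Proof of Lemma 2.

*Proof.* With probability tending to one, $1/4\le F(y_0)\le3/4$. Chebyshev's inequality then gives $|g(y_0)|\le2\sqrt{1+\tau^2}$. Condition on such a $y_0$. Put $\tilde{\boldsymbol x}=(\boldsymbol x,-1)$ and $\boldsymbol\vartheta=(\boldsymbol\beta,g(y_0))$. Let $M_n$ be the loss in (4), and let $\boldsymbol\xi=\nabla M_n(\boldsymbol\vartheta)$.

By (12) and (A1), each $\xi_j$ is an average of centered sub-exponential variables. Bernstein's inequality gives $\mathbb P(|\xi_j|>t)\le2\exp\{-cn\min(t^2,t)\}$. Put $\zeta^2=\sum_j(|\xi_j|-\lambda/2)_+^2$. For large $n$ we have $\lambda\le1$, so for large $C_1$,

$$\mathbb E\zeta^2\le C(p+1)e^{-cn\lambda^2}/n\le Cs/n,\qquad|\boldsymbol\xi^\top\boldsymbol v|\le\tfrac\lambda2\|\boldsymbol v\|_{\ell_1}+\zeta\|\boldsymbol v\|_{\ell_2}. \tag{22}$$

Hence $2\lambda\sqrt{s+1}+\zeta\le\varrho:=C\sqrt{d/n}$ with probability at least $1-\alpha/2$.

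Let $\boldsymbol h$ lie on the segment from $\boldsymbol0$ to the estimation error. By convexity, the penalized objective at $\boldsymbol\vartheta+\boldsymbol h$ is at most its value at $\boldsymbol\vartheta$. Therefore

$$\mathcal E(\boldsymbol h)+\tfrac\lambda2\|\boldsymbol h\|_{\ell_1}\le\varrho\|\boldsymbol h\|_{\ell_2},\qquad \mathcal E(\boldsymbol h):=M_n(\boldsymbol\vartheta+\boldsymbol h)-M_n(\boldsymbol\vartheta)-\boldsymbol\xi^\top\boldsymbol h\ge0. \tag{23}$$

The second derivative of $-\log\Phi$ is positive and continuous. So for fixed $M$, $0<\|\boldsymbol h\|_{\ell_2}\le1$ and $\boldsymbol v=\boldsymbol h/\|\boldsymbol h\|_{\ell_2}$,

$$\mathcal E(\boldsymbol h)\ge c_M\|\boldsymbol h\|_{\ell_2}^2\,\Gamma(\boldsymbol v)^2,\qquad\Gamma(\boldsymbol v)=\frac1n\sum_i\min(|\tilde{\boldsymbol x}_i^\top\boldsymbol v|,1)\,I_{\{|\tilde{\boldsymbol x}_i^\top\boldsymbol\vartheta|\le M\}} .$$

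By (A1) and the Paley-Zygmund inequality, we can choose $M=M(\kappa,\tau)$ so that $\mathbb E\Gamma(\boldsymbol v)\ge c$ for all unit $\boldsymbol v$.

By (23), only unit vectors with $\lambda\|\boldsymbol v\|_{\ell_1}\le2\varrho$ matter. The bounds (22) also hold for the Rademacher average of the $\tilde{\boldsymbol x}_i$. On this set, symmetrization and contraction therefore give

$$\mathbb E\sup_{\boldsymbol v}|\Gamma(\boldsymbol v)-\mathbb E\Gamma(\boldsymbol v)|\le C(\varrho+\sqrt{s/n})\to0 .$$

So with probability at least $1-\alpha$, every $\boldsymbol h$ on the segment with $\|\boldsymbol h\|_{\ell_2}\le1$ has $\|\boldsymbol h\|_{\ell_2}\le C\varrho$. For large $n$ we have $C\varrho<1$, and the bound then holds on the whole segment. □

### Proof of Theorem 3.

*Proof.* (a) By Lemma 2 and (A1), the pilot satisfies the exponential moment condition of Theorem 1 with $\delta=C\sqrt{d/n}$, with probability at least $1-\alpha/2$. By (A2), $\delta\log(en)\le c_0$ for large $n$. By (A3), the integrand in (9) is at most $(\sqrt{r_n^*}+A\delta)\,u_y^{1/q}$. Apply Markov's inequality conditionally on the pilot.

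(b) Theorem 2, with sample size $3n$, gives the lower bound $c\,r_n^*$, since $r_{3n}\ge r_n/3$.

For the term $d/n$, take $g=\Phi^{-1}$. Then $0<Y<1$ and $m(\boldsymbol x)=\Phi(\boldsymbol x^\top\boldsymbol\beta/\sqrt2)$. There are $M\ge2$ unit vectors $\boldsymbol v_j$ that are $s$-sparse and $1/2$-separated, with $\log M\ge cd$. This follows from Massart (2007, Lemma 4.10) if $s\le p/4$, and from the Varshamov-Gilbert bound in $s$ fixed coordinates otherwise.

Put $\boldsymbol\beta_j=\epsilon\boldsymbol v_j$ with $\epsilon=c'\sqrt{d/n}$. These vectors belong to $\mathcal B$ for large $n$. Since $|\Phi(t)-1/2-\varphi(0)t|\le|t|^3$, their regression functions are at distance at least $c\epsilon-C\epsilon^3\ge c\epsilon/2$ from one another. The Kullback-Leibler divergences between the samples are at most $Cn\epsilon^2$, which is below $\frac12\log M$ for small $c'$.

By Birgé's form of Fano's lemma (Massart, 2007, Corollary 2.18), every test errs with probability at least $1/(2e+1)>1/8$ under some hypothesis. This gives the lower bound $cd/n$ with $g$ known. The larger of the two lower bounds is at least half their sum.

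(c) The lower bound was just proved. For the upper bound, choose $\tilde{\boldsymbol\beta}$ with $(\tilde{\boldsymbol\beta},g)\in\Theta$ whose distance from $\hat{\boldsymbol\beta}$ is within $1/n$ of the smallest possible. Predict by (2) with $\tilde{\boldsymbol\beta}$, and mark the quantities belonging to $\tilde{\boldsymbol\beta}$ with a tilde. On the event of Lemma 2, $W=\boldsymbol x^\top(\tilde{\boldsymbol\beta}-\boldsymbol\beta)$ satisfies the moment condition of Lemma 3 with $\delta=C\sqrt{d/n}$. We claim that, for $z=g(y)$,

$$\|S_z(\tilde T)-S_z(T)\|\le CA\delta\,(u_y^{1/q}+\tilde u_y^{1/q}).$$

If $\delta\log(e/u_y)\le c_0$ or $\delta\log(e/\tilde u_y)\le c_0$, this follows from Lemma 3 and (A3).

Otherwise both $u_y$ and $\tilde u_y$ are below $e^{1-c_0/\delta}$, which tends to zero. Under any member of $\mathcal B$, both $\{Z>0\}$ and $\{Z<0\}$ have probability at least $\frac34\bar\Phi(2\tau)$. So for large $n$, $u_y$ and $\tilde u_y$ refer to the same tail, determined by the sign of $z$. The left side is then at most $\psi(u_y)+\tilde\psi(\tilde u_y)$. Both logarithms exceed $c_0/\delta$, so (A3) again gives the claim.

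Integrating over $y$ gives $\|\tilde m-m\|\le CA\delta$. □

### Proof of Corollary 1.

*Proof.* By Slepian's inequality, $\psi(u)$ increases with $\operatorname{Var}(T)$. So we may take $T\sim N(0,\tau^2)$. The pair $(Z,Z')=(g(Y),g(Y'))$ is Gaussian, and its covariance matrix has eigenvalue $1+2\tau^2$ in the direction $(1,1)$. Its density at $(z+a,z+b)$ is proportional to

$$\exp\{-[z^2+z(a+b)]/(1+2\tau^2)-Q(a,b)\},$$

where $Q$ is a fixed positive definite quadratic form. Integrating over $a,b\ge0$ gives, for $z\ge0$ and $u=\mathbb P(Z>z)$,

$$\psi(u)^2\asymp\frac{e^{-z^2/(1+2\tau^2)}}{(1+z)^2},\qquad u\asymp\frac{e^{-z^2/(2+2\tau^2)}}{1+z}. \tag{24}$$

Eliminating $z$ gives the known expansion (Ledford and Tawn, 1996)

$$\psi(u)^2\asymp u^{2/(1+R^2)}\{\log(e/u)\}^{-R^2/(1+R^2)} .$$

Substitute this into (3), and note that $\nu\ge1$ exactly when $q\ge2+4\tau^2$. This gives (11). It also gives (A3) when $\nu>0$.

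Now suppose $\|Y\|_{L^q}\le1$. By Markov's inequality, the set $\{y:u_y>2^{-k-1}\}$ has length at most $2\cdot2^{(k+1)/q}$. So the integral in (9) is at most

$$C\sum_{k\ge1}2^{-k\nu/2}\,k^{-R^2/(2+2R^2)}\big[\min\{1,(2^k/n)^{1/2}\}+\delta k\big].$$

For $\nu>0$ and $\nu\ne1$, comparison with a geometric series bounds this by $C(\sqrt{r_n^*}+\delta)$. All hypotheses used in the lower bounds satisfy $\|Y\|_{L^q}\le1$, so those bounds remain valid. □

### Proof of Proposition 1.

*Proof.* Under $g$, the set $\{y:2^{-k-1}<u_y\le2^{-k}\}$ maps onto at most two intervals. Each has length at most $C/(1+|z|)$, for any of its points $z$. The image is therefore covered by the middle halves of at most $C$ intervals of the form

$$I=[z-\Delta/2,\ z+\Delta/2],\qquad\Delta=1/(1+|z|),$$

with $z$ in the image. For such an $I$, let $L$ be the length of the set of $y$ for which $g(y)$ lies in its middle half. One of these intervals satisfies

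$$L\,\psi(2^{-k})\min\{1,(2^k/n)^{1/2}\}\ge cB_k .$$

The tail probabilities of $Z$ vary by at most a constant factor on $I$. In particular, $\mathbb P(Z\in I)\le C2^{-k}$. Take $\gamma$ from Lemma 4(b). It moves points only within $I$, which proves the assertion about tail probabilities. Also $\theta\ge c\min\{1,(2^k/n)^{1/2}\}$. Since $\gamma(v)\ge v$,

$$m_g-m_{\gamma\circ g}=\int\{S_{g(y)}(T)-S_{\gamma(g(y))}(T)\}\,dy\ \ge\ L\theta\Delta\,\varphi(z-T)\,e^{-\Delta|z-T|-1}.$$

Under the law with density proportional to $\varphi(z-T)^2$, the variable $z-T$ is normal with mean $z/(1+2\tau^2)$ and variance at most $1/2$. So $\Delta|z-T|$ has bounded mean under this law. Jensen's inequality and (24) give

$$\|m_g-m_{\gamma\circ g}\|\ge cL\theta\Delta\|\varphi(z-T)\|\ge cL\theta\,\psi(2^{-k})\ge cB_k .$$

The two-point argument completes the proof. □

### Proof of Theorem 4.

*Proof. Upper bound.* Let $\mathcal F$ be the class of functions $\Phi(\boldsymbol x^\top\boldsymbol\beta'-b)$ with $\boldsymbol\beta'$ $s$-sparse, together with the constants 0 and 1. For every real $y$, the function $f_y(\boldsymbol x)=\mathbb P(Y>y\mid\boldsymbol x)$ belongs to $\mathcal F$. Let $\hat f_y\in\mathcal F$ minimize, to within $1/n$, the average squared error for the labels $I_{\{Y_i>y\}}$.

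For each fixed support, the class is a monotone transform of a linear space of dimension $s+1$. So the empirical $L^1$ covering numbers satisfy $N(t)\le\binom ps(C/t)^{Cs}$ for small $t$, uniformly over designs (Györfi et al., 2002, Theorems 9.4 and 9.5).

Theorem 11.4 of the same book applies to labels and functions in $[0,1]$. When the regression function lies in the class, it gives, for $a,t>0$,

$$\mathbb P\{\|\hat f_y-f_y\|^2>a+t+2/n\}\le14\,N(t/40)\,e^{-cna}.$$

Take $t=s/n$. Since $n\le p$, we have $\log N(t/40)\le Cd$, and so $\mathbb E\|\hat f_y-f_y\|^2\le Cd/n$.

Put $H=(n/d)^{1/q}$ and $\check m=-H+\int_{-H}^H\hat f_y\,dy$. By Minkowski's inequality,

$$(\mathbb E\|\check m-m\|^2)^{1/2}\le CH\sqrt{d/n}+\|(|Y|-H)_+\|_{L^2}.$$

The last term is at most $H^{1-q/2}$ if $q<\infty$, and it is zero if $q=\infty$. Both terms are at most $C(d/n)^{1/2-1/q}$.

*Lower bound.* Let $k=\lfloor\log_2(p/s)\rfloor$, so that $d/3\le sk\le3d/2$. Use $s2^k\le p$ coordinates, indexed by pairs $(l,\boldsymbol a)$ with $l\le s$ and $\boldsymbol a\in\{0,1\}^k$. For $l\le s$ and $i\le k$, let the point $\boldsymbol x^{l,i}$ have entry $a_i$ in each coordinate $(l,\boldsymbol a)$, and zero entries elsewhere. Give each of these $sk$ points probability $1/(2n)$, and put the remaining mass at the origin.

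For each $l$, let $\boldsymbol\beta$ equal $B$ in one coordinate $(l,\boldsymbol a^l)$, and let it be zero elsewhere. The index at $\boldsymbol x^{l,i}$ is $Ba^l_i$, so all $sk$ bits can be chosen freely.

Take $g^{-1}(v)=H\Phi(v-B/2)$. For large $B$, every choice of bits has $\|Y\|_{L^q}\le1$, and changing a bit changes $m$ at its point by at least $H/2$. Give the bits the uniform prior. Each point is absent from the sample with probability at least $1/2$, and its bit is then independent of the data. The Bayes risk is therefore at least

$$sk\cdot\frac1{2n}\cdot\frac12\cdot\Big(\frac H4\Big)^2\ge c\,(d/n)^{1-2/q}. \qquad\square$$
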